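# Causation, Production, and the Limits of Model Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gallow has given a theory of token causation designed to survive the removal of exogenous variables and of variables interpolated along a path. I determine how much further such invariance can go in finite, acyclic, deterministic models with defaults. I define a relation of productive causation which survives the removal of any *dispensable* set of variables. These sets include Gallow's cases, and may contain variables with any number of parents and children. For a single cause, a polynomial-time test on the graph and the default information says exactly when a removal preserves the verdict, whatever the equations. Where the test fails, invariance fails for every theory which accepts preemption and rejects switches and short circuits, alone and in series. Finally, for single causes, my relation is the least one which contains production and survives dispensable removals. This follows from a complete classification, up to such removals and their inverses, of the models in which the cause does not descend from the effect.

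&nbsp;

Every causal model leaves variables out. A theory of token causation stated in terms of such models therefore owes us an account of which omissions are harmless. Gallow (2018) offers one. He asks that verdicts survive the removal of inessential exogenous variables, and of inessential *interpolated* variables: those with one parent, at most one child, and no arrow from that parent to that child. His main result, Proposition 2, says that his relation of productive causation meets this demand. The published revision of the theory (Gallow 2021) concerns the same two sorts of removal.[1]

Two questions remain. First, neither operation removes a variable at which paths from cause to effect divide or meet. Some of these variables cannot be ignored, but which? Second, Gallow holds that causation results from weakening a relation of *production* just enough to make it invariant. His propositions address whether the weakening is enough, and leave open whether less would do. What is the least invariant extension of production?

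I answer the first question, and answer the second for a correspondingly stronger notion of invariance. In §3 I define a new relation of productive causation, and I then establish three things about it.

1. It is invariant, for single and joint causes, under the removal of any dispensable set of variables. Gallow's removals are special cases. His own relation is not invariant in this stronger sense (§4).
2. For single causes, this is best possible among removal rules which consult only the graph and the default information. Any removal pattern under which my relation can change its verdict is one under which every adequate theory can (§5). 'Adequate' means giving the verdicts described in §2.
3. For single causes, it is the least relation which contains production and is invariant under dispensable removals (§6).

The proofs are in the appendix.

[1] Gallow (2022) gives a process theory whose attributions of causation are not retracted when variables are added. Halpern (2016) shows that Halpern–Pearl verdicts can alternate as a model is conservatively extended, and uses normality to limit this. Beckers (2021) defines an equivalence between models with different variables, in terms of ancestry and sufficiency, without defaults. I know of no earlier counterpart to the second or third result.

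## 1 Causal Models

A *causal model* $\mathcal M$ has finitely many variables. Each variable $V$ has at least two values, each classified as default or deviant, and an equation $V:=\phi_V(\mathbf{PA}(V))$. The graph with arrows from parents to children is acyclic. An exogenous variable has no parents, and its equation is a constant. The unique solution of the equations gives the *actual* values. An equation may list an argument on which it does not depend, and I identify models which differ only in such vacuous arguments.

To *remove* a variable is to substitute its equation for it wherever it occurs. Removing all the members of a set $\mathbf S$, in any order, gives the model $\mathcal M^{-\mathbf S}$. The remaining variables keep their actual values and their defaults. This is ordinary marginalization (see Bongers et al. 2021), and it covers both of Gallow's operations.[2]

Throughout, $\mathbf C$ is a non-empty set of candidate causes and $E\notin\mathbf C$ is a candidate effect, all at their actual values. All other variables are *intermediate*, and only intermediate variables are removed. I write $C$ for a single cause.

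[2] Gallow requires equations to be surjective. I do not, which makes the invariance results more general. The other results do not trade on this, provided an extra background variable is allowed. Given finitely many models, add to each an exogenous $U$ whose actual value leaves the equations as they were, and whose other values override them, one value for each assignment to all the other variables. Then every endogenous equation is surjective, $U$ lies on no path from $\mathbf C$ to $E$, and adding $U$ commutes with removal.

### 1.1 Defaults and Production

A value $v^*$ is a *default contrast* for $V$ iff $v^*$ is default and $V$'s actual value is deviant. Variables then come in three *kinds*. $V$ is *sharp* if all its non-actual values are default contrasts, *flat* if none is, and *mixed* otherwise. A two-state neuron is sharp if it fires and flat if it stays dormant. A neuron which fires in one of two equally deviant ways is mixed. No binary variable is mixed.

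A *route* to $V$ is a directed path which ends at $V$, begins at a member of $\mathbf C$, and contains no other member of $\mathbf C$. Its first variable is its *source*. If $V\in\mathbf C$, the only route to $V$ consists of $V$ alone.

> **Production**
> $\mathbf C$ *produces* $E$ iff there is a non-empty union $\mathcal N$ of routes to $E$, and a default contrast for each variable on $\mathcal N$, such that for each $V\notin\mathbf C$ on $\mathcal N$, $\phi_V$ returns $V$'s contrast when the parents joined to $V$ by arrows of $\mathcal N$ are given their contrasts and the other parents their actual values.

This is Gallow's notion (2018, §§6–7), except that I do not require every member of $\mathbf C$ to be used.

### 1.2 Influence along Routes

An *input* to $V$ assigns to each route to $V$ a value of that route's source. Let $F_V(x)$ be the value $V$ takes when each route transmits the value assigned to it by the input $x$. For $V\in\mathbf C$, this is the value assigned to the one route to $V$. Otherwise,

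$$F_V(x)=\phi_V\big(F_P(x^P):P\in\mathbf{PA}(V)\big),\qquad\text{where } x^P(\rho)=x(\rho V). \tag{1}$$

Here $\rho V$ is the route $\rho$ extended to $V$. If every route is assigned the actual value of its source, then $F_V$ returns $V$'s actual value. A route is *effective* if $F_V$ depends on the value assigned to it, and *idle* otherwise.[3]

[3] These are the path-specific counterfactuals of Pearl (2001), Avin, Shpitser & Pearl (2005), and Shpitser & Tchetgen Tchetgen (2016). Isolating routes in order to analyze token causation goes back at least to Hitchcock (2001).

## 2 Preemption, Switching, and Short Circuits

In the following three models, $C=1$, every variable is binary, and $0$ is default while $1$ is deviant.

| Case | Equations |
|---|---|
| Preemption | $D:=C,\quad B:=\neg C,\quad E:=D\vee B$ |
| Switch | $F:=\neg C,\quad D:=\neg F,\quad B:=F,\quad E:=D\vee B$ |
| Short Circuit | $D:=C,\quad B:=C,\quad F:=B\wedge\neg D,\quad E:=\neg F$ |

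They are versions of Gallow's figures 1, 10, and 9, with the background variables removed. He judges that $C$ causes $E$ in the first and not in the other two, and I follow him.

In each model there are two routes to $E$. If the route through $D$ transmits $b$ and the route through $B$ transmits $b'$, then $E$ takes the value $b\vee\neg b'$. The cases differ in where the routes part and meet. In Preemption both places are deviant. In Switch the routes part at a default variable, and in Short Circuit they meet at one.[4] Removing that variable, $F$, from either model leaves one in which $C$ produces $E$. So some removals must be forbidden.

Take two routes with the same source and the same endpoint. By acyclicity, their common variables occur in the same order on both. Successive common variables $D$ and $R$ form a *split* unless both routes go straight from $D$ to $R$.

> **Ties**
> Let $J$ be a set of variables. A split is *$J$-open* iff each of its two ends is the source, the endpoint, or a member of $J$. Two routes to a variable are *$J$-tied* iff they have the same source and no $J$-open split.

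Every route is tied to itself. Informally, tied routes cannot be treated as separate processes, one of which preempts the other.

The three cases belong to a family in which splits may occur in series. Take two paths from $C$ to $E$ in an acyclic graph, possibly identical, and call them *tracks*. In a *two-track model*:

- $C$ and $E$ are binary, with $0$ default and $1$ deviant, and $C:=1$.
- Each intermediate variable on a track holds one bit for each track through it. The bit is copied from that track's bit at the preceding variable, with $C$ supplying both.
- $E:=b\vee\neg b'$, where $b$ and $b'$ are the bits arriving along the two tracks.
- Each intermediate variable on a track is either *marked*, meaning that every non-actual setting of its bits is a default contrast, or *unmarked*, meaning that none is.

An intermediate variable may also have spare values, which its equation never returns and which its successors read as all ones. There may be further variables lying on no route to $E$, so long as the equations have the stated form when those variables take their actual values.

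> **Adequacy**
> A theory is *adequate* iff, in every two-track model, it says that $C$ caused $E$ exactly when the tracks are not $J$-tied, where $J$ is the set of marked variables.

This requires the three verdicts above, and applies the same standard when there are several splits or none.

[4] That defaults are needed to tell preemption from short circuits is due to Hall (2007). The idea of requiring deviancy at the variables of departure and return is Gallow's (2018, §4.3).

## 3 Productive Causation

To decide whether $\mathbf C$ caused $E$, I first discard the distinctions among routes which do no work.

A *system* consists of a finite set $A$, a source in $\mathbf C$ for each element of $A$, a reflexive and symmetric relation $\sim$ which ties only elements with the same source, and a function $f$. The arguments of $f$ are inputs, assigning to each element a value of its source. Distinct elements are *twins* if they are tied to exactly the same elements. Twins are therefore tied to each other and share a source. There are two ways to *simplify* a system:

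- Delete an idle element, that is, one on which $f$ does not depend.
- Merge two twins: discard one, and feed the other's value into both argument places of $f$.

The remaining sources and ties are unchanged. Simplify until neither step applies. Up to isomorphism, the result does not depend on the order of the steps (Lemma 1). Call it the *core*. An element is *isolated* if it is tied only to itself.

The next definition proceeds by recursion on the variables $V\notin\mathbf C$, parents before children.

> **Reaching**
> (a) A variable is a *joint* iff it is sharp, or is mixed and reached by $\mathbf C$.
>
> (b) The *system at $V$* consists of the routes to $V$, with their sources, the function $F_V$, and the relation of being $J$-tied, where $J$ is the set of joints.
>
> (c) A set $B$ of isolated elements of the core at $V$ is a *witness* iff default contrasts can be chosen for the sources occurring in $B$ so that the core's function returns a default contrast for $V$ when each element of $B$ is given its source's contrast, and every other element its source's actual value.
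>
> (d) $\mathbf C$ *reaches* $V$ iff there is a witness.

There is no circle, since the ties among routes to $V$ depend only on which of $V$'s proper ancestors are joints. From here on, 'tied' without qualification means tied relative to the joints. Without mixed variables no recursion is needed, for the joints are just the sharp variables. The recursion prevents a variable from counting as a joint when $\mathbf C$ merely moves it from one deviant state to another.[5]

> **Productive Causation**
> $\mathbf C$ *productively causes* $E$ iff some witness $B$ at $E$ has every member of $\mathbf C$ among its sources, and no subset of $B$ with fewer sources is a witness.

The minimality clause is adapted from Gallow's. For a single cause, productively causing is the same as reaching.

Production suffices for reaching (Lemma 2), so $C$ causes $E$ in Preemption. In Switch and Short Circuit the two routes are twins. Merging them gives the constant function $b\vee\neg b$, so the core is empty and $C$ is not a cause. In double prevention ($D:=\neg C$, $E:=\neg D$), the single route is a witness. In symmetric overdetermination ($E:=C_1\vee C_2$, with both causes at $1$), the two routes form a witness together, and neither does alone.

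[5] Lee & Bareinboim (2026) also define causation recursively, requiring every intermediate in a causal chain to be a cause. The recursion here bears only on mixed variables at the ends of splits.

## 4 Model Invariance

Deleting the members of $\mathbf S$ from a route leaves a route of $\mathcal M^{-\mathbf S}$, which I call its *trace*.

> **Dispensability**
> $\mathbf S$ is *dispensable* in $\mathcal M$, for $\mathbf C$ and $E$, iff any two effective routes to $E$ are tied in $\mathcal M$ exactly when their traces are tied in $\mathcal M^{-\mathbf S}$.

Removing a dispensable set leaves the core at $E$ unchanged. It therefore leaves unchanged whether $\mathbf C$ productively causes $E$ (**Proposition 1**).

Dispensability can often be established without looking at the equations. A *diagram* is an acyclic graph containing $\mathbf C$ and $E$, together with a kind for each intermediate variable. A model *fits* the diagram if it has those variables and those kinds, and has no arrows beyond the diagram's. A *marking* is a set of intermediate variables which contains all the sharp ones and none of the flat ones.

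> **Safety**
> $\mathbf S$ is *safe* in a diagram iff, for every marking $J$, any two routes to $E$ in the diagram are $J$-tied exactly when their traces are $J$-tied.

A safe set is dispensable in every model which fits the diagram. Each of the following is safe (Lemma 4):

- (i) any set of variables lying on no route to $E$, and so any set of exogenous intermediate variables;
- (ii) any interpolated variable;
- (iii) a flat variable whose only child, or whose only parent, is a flat intermediate variable;
- (iv) if all the intermediate variables on routes to $E$ are sharp, any set whose removal leaves distinct routes with distinct traces.

Cases (i) and (ii) cover Gallow's removals. Case (iii) allows routes to be fused. Case (iv) allows the removal of variables which have many parents and many children at once.

Gallow's (2018) relation does not survive all of these removals. Let $C=1$, let every variable be sharp, and take the equations

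$$A:=C,\quad A':=C,\quad V:=A+A',\quad B:=[V\neq1],\quad B':=[V\neq0],\quad E:=B\vee B',$$

where brackets denote truth-values. Gallow assigns a single contrast to each variable on a causal path. No value of $V$ turns off both $B$ and $B'$, so he denies that $C$ caused $E$. Now remove $V$, which is safe by (iv). In $\mathcal M^{-V}$, take all the arrows except $A'\to B$, and give every variable the contrast $0$. This shows that $C$ produces $E$, so Gallow's verdict is reversed. My relation holds in both models, because (1) lets $V$ carry different contrasts toward its two children.[6]

[6] $V$ is what Avin, Shpitser & Pearl (2005) call a recanting witness.

## 5 The Limits of Invariance

Could another theory tolerate more? Fix a diagram, a single cause $C$, an effect $E$, and a set $\mathbf S$. If $\mathbf S$ is not safe, then there is a model fitting the diagram in which removing $\mathbf S$ changes the verdict of *every* adequate theory. So the removals under which some adequate theory is invariant, across all the models fitting a diagram, are exactly the safe ones. Productive causation is adequate, and it is invariant under all of them at once. Moreover, although a diagram may have exponentially many routes, safety can be decided in polynomial time (**Proposition 2**).

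This also constrains the idea, from which Gallow begins, that certain removals always turn correct models into correct models. Suppose an adequate theory is to agree across all correct models, and that two-track models can be correct. Then a rule stated in terms of diagrams cannot license any unsafe removal.

When there are no mixed variables, dispensability is optimal in a similar way. If $\mathbf S$ is not dispensable in $\mathcal M$, the proof of Proposition 2 may be applied to the two offending routes. It yields a counter-model whose intermediate variables have the same kinds as in $\mathcal M$, and which has no arrows or effective routes that $\mathcal M$ lacks.

## 6 Production and Causation

Call two models *linked* if one can be turned into the other by a finite sequence of dispensable removals and their inverses. Call a theory *fully invariant* if it agrees on linked models.

Suppose that no member of $\mathbf C$ descends from $E$ or from another member. Then two models are linked if and only if their cores at $E$ are isomorphic. On such models, the fully invariant theories are therefore exactly those which consult only the core and the values and defaults of $\mathbf C$ and $E$. Furthermore, $\mathbf C$ reaches $E$ if and only if the model is linked to one in which $\mathbf C$ produces $E$ (**Proposition 3**).

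For single causes, it follows that productive causation is the least fully invariant relation containing production. Each of its instances is forced on anyone who accepts production and full invariance. It also follows that a fully invariant theory which accepts production, and rejects the one case Switch, is automatically adequate. Such a theory cannot be invariant under any unsafe removal pattern (Corollary).

Gallow's relation is not least, even for his own narrower notion of invariance. Take binary variables with default $0$, let $C=1$, and consider

$$A:=C,\qquad X:=A\wedge C,\qquad R:=\neg(X\vee C),\qquad E:=\neg R.$$

The whole graph is a forking causal path in his sense, so he counts $C$ as a productive cause. There are three routes, all effective. The two through $X$ are not tied to each other, but each is tied to the third, which it meets at the flat variable $R$. The system is its own core, and it has no isolated element. So my relation omits this case, although it contains production and survives Gallow's removals.

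In this example $E$ depends counterfactually on $C$, and one may well want to count it as causation on that ground. Full invariance is no obstacle. Counterfactual dependence can be read off the core, by giving all the elements with a common source the same value. So the disjunction of productive causation and dependence, a hybrid of the sort Gallow considers, is fully invariant too.

## A Technicalities

An isomorphism of systems is a bijection which preserves sources and ties and carries one function to the other. I write $q(\pi)$ for the trace of a route $\pi$.

**Lemma 1.** *Every system has a unique core, up to isomorphism. The cores and joints of a model are unaffected by vacuous arguments.*

*Proof.* Each step removes an element, so simplification terminates. For uniqueness it suffices, by induction on the number of elements, to show that the results of any two first steps can be simplified to isomorphic systems. (This is the argument of Newman's (1942) lemma.)

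Up to isomorphism, it does not matter which twin is discarded in a merge. An idle element not involved in a step remains idle, and twins which are not discarded remain twins. So steps involving disjoint sets of elements commute. Two merges with just one element in common can both be completed by merging all three elements. Finally, merging an idle element with a twin has the same result as deleting it. This exhausts the cases.

A route which uses a vacuous arrow is idle, by (1). Assume inductively that dropping the arrow does not change which of $V$'s proper ancestors are joints. Then deleting the routes which use it turns the old system at $V$ into the new one. So the core at $V$ is unchanged, and so is whether $V$ is a joint. □

**Lemma 2.** *If $\mathbf C$ produces $E$, then $\mathbf C$ reaches $E$.*

*Proof.* Let $\mathcal N$ and its contrasts be as in the definition of production. We show by induction that $\mathbf C$ reaches each $V\notin\mathbf C$ on $\mathcal N$. Let $B$ be the set of routes to $V$ lying within $\mathcal N$. Give these their sources' contrasts, and all other routes their sources' actual values. By induction along $\mathcal N$, using (1), $F_V$ returns $V$'s contrast.

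Every interior variable of a route in $B$ has a default contrast and, by the inductive hypothesis, is reached. So it is a joint. Two distinct routes with the same source have a split, whose ends lie on both. Hence every member of $B$ is isolated.

Under simplification, isolated elements stay isolated and are never merged. Deleting an idle element does not change the value of the function at our input. Nor does merging two elements outside $B$, since they are assigned the same value. So the members of $B$ which survive in the core form a witness. □

**Lemma 3.** *For $V\notin\mathbf S$, $q$ maps the routes to $V$ in $\mathcal M$ onto the routes to $V$ in $\mathcal M^{-\mathbf S}$. If $F'_V$ is the function defined by (1) in $\mathcal M^{-\mathbf S}$, then $F'_V(y)=F_V(y\circ q)$ for every input $y$.*

*Proof.* We keep any vacuous arguments created by substitution. It is enough to remove one variable, $W$. The arrows of $\mathcal M^{-W}$ come from the arrows of $\mathcal M$ which avoid $W$ and from the two-step paths through $W$. So each of its routes lifts to a directed walk in $\mathcal M$, which by acyclicity is a route. Thus $q$ is onto.

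Prove the equation by induction on $V$. It is trivial for $V\in\mathbf C$. Otherwise, expand $F_V(y\circ q)$ by (1), and expand the argument $W$ once more if it occurs. A variable $P\ne W$ may now occur as a parent of $V$, as a parent of $W$, or as both. For each route $\rho$ to $P$, whichever of $\rho V$ and $\rho WV$ exist have the trace $q(\rho)V$. So every occurrence of $P$ receives the value $F_P(y^P\circ q)$, which is $F'_P(y^P)$ by the inductive hypothesis. The resulting expression is $V$'s equation in $\mathcal M^{-W}$, evaluated at these values. That is $F'_V(y)$. □

**Proposition 1.** *If $\mathbf S$ is dispensable in $\mathcal M$ for $\mathbf C$ and $E$, then the cores at $E$ in $\mathcal M$ and $\mathcal M^{-\mathbf S}$ are isomorphic. Hence $\mathbf C$ reaches $E$ in one iff it does in the other, and likewise for productive causation.*

*Proof.* Delete the idle routes from the system at $E$ in $\mathcal M$. This leaves a system $\Sigma$ on the set $A$ of effective routes. By Lemma 3, every route of $\mathcal M^{-\mathbf S}$ outside $q(A)$ is idle. Deleting these leaves a system $\Sigma'$ on $q(A)$.

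Dispensability says that $\pi\sim\pi'$ in $\Sigma$ iff $q(\pi)\sim q(\pi')$ in $\Sigma'$. So distinct elements of $\Sigma$ with the same trace are twins. Merge them all. Then $q$ induces a bijection with $\Sigma'$ which preserves sources and ties, and which by Lemma 3 preserves the function. By Lemma 1, the two cores are isomorphic. □

**Lemma 4.** *A set which is safe in a diagram is dispensable in every model fitting it. The sets in (i)–(iv) of §4 are safe.*

*Proof.* Add vacuous arguments so that $\mathcal M$ has exactly the diagram's arrows. We show by induction that $\mathbf S$ is dispensable for $\mathbf C$ and $V$, whenever $V$ is $E$ or is a mixed intermediate variable outside $\mathbf S$ on a route to $E$.

By the inductive hypothesis and Proposition 1, each retained mixed variable in the interior of a route to $V$ is a joint in $\mathcal M$ iff it is one in $\mathcal M^{-\mathbf S}$. The same is trivially true of sharp and flat variables. Let $J$ consist of the intermediate joints of $\mathcal M$, together with $V$ if $V\ne E$. This is a marking. Extend two routes to $V$ by one and the same path from $V$ to $E$, taken from a route. This adds no splits, either to the routes or to their traces. So the routes are tied in $\mathcal M$ iff their extensions are $J$-tied, and their traces are tied in $\mathcal M^{-\mathbf S}$ iff the traces of their extensions are $J$-tied. Safety makes these conditions equivalent, which completes the induction.

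In case (i), no route changes. In case (iv), every split is open, before and after the removal, so being tied is being identical.

For (ii) and (iii), let $W$ be the removed variable, and take two routes with the same source. If $W$ is on neither, nothing changes.

Suppose $W$ is on both. In case (ii) it is not an end of a split, and the splits are unchanged. In case (iii), suppose its only child is flat; the other subcase is symmetric. The only possible change is that a split ending at $W$ now ends at that child, and neither split is open.

Suppose $W$ is on just one route, and so lies inside a split $(D,R)$. The splits are unchanged unless the two sides of this one are $D\to W\to R$ and $D\to R$, in which case it disappears. In case (ii) this is excluded by definition. In case (iii), $D$ or $R$ is flat, so the split was not open. □

**Lemma 5.** *Productive causation is adequate.*

*Proof.* In a two-track model, let $V$ be an intermediate variable on a track. The effective routes to $V$ are the initial segments of the tracks through it. $F_V$ returns the setting of $V$'s bits which those segments transmit.

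If $V$ is unmarked, it is not sharp, and $F_V$ never returns a default contrast. So it is not a joint.

Suppose $V$ is marked. It has one or two effective routes. If there are two and they are tied, they merge into a single element, which is not idle. So in every case the core is non-empty and all its elements are isolated. Giving them all the value $0$ sets $V$'s bits to $0$, which is a default contrast. So $V$ is reached, and is a joint.

The joints on the tracks are therefore the marked variables. If the tracks are not tied, they are the two isolated elements of the core at $E$, whose function is $b\vee\neg b'$. The first track alone is then a witness. If they are tied, they are identical, or become twins once the idle routes are deleted. The function then reduces to $b\vee\neg b$, and the core is empty. □

**Proposition 2.** *Given a diagram, a single cause $C$, an effect $E$, and a set $\mathbf S$ of intermediate variables, the following are equivalent.*

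*(a) $\mathbf S$ is safe.*

*(b) For every $\mathcal M$ fitting the diagram, $C$ productively causes $E$ in $\mathcal M$ iff it does in $\mathcal M^{-\mathbf S}$.*

*(c) Some adequate theory gives the same verdict on $C$ and $E$ in $\mathcal M$ and $\mathcal M^{-\mathbf S}$, for every $\mathcal M$ fitting the diagram.*

*These conditions can be decided in time polynomial in the size of the diagram.*

*Proof.* By Lemma 4 and Proposition 1, (a) implies (b). By Lemma 5, (b) implies (c).

Suppose (a) fails, for the marking $J$ and the routes $\pi$ and $\pi'$. Build a two-track model on these routes, with the following defaults for the intermediate variables on them.

- For a sharp variable, only the all-ones setting is deviant.
- For a flat variable, every setting is default.
- A mixed variable in $J$ is treated like a sharp one, and given a spare deviant value.
- For a mixed variable outside $J$, every setting is deviant, and there is a spare default value.

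Make the diagram's other variables exogenous, with the required kinds. This model $\mathcal M$ fits the diagram, and its marked variables are the members of $J$ on the tracks.

In $\mathcal M^{-\mathbf S}$, each bit is copied from the last preceding variable on its track which has been retained. So $\mathcal M^{-\mathbf S}$ is a two-track model on $q(\pi)$ and $q(\pi')$, with the same marks. The tracks are $J$-tied in exactly one of the two models. Every adequate theory therefore changes its verdict, and (c) fails.

For the last claim, let there be $n$ variables. In a violation of safety, one pair of paths (the routes or their traces) has a $J$-open split and the other pair has none. This remains so if we drop from $J$ every mixed variable which is not an end of that split. So only $O(n^2)$ markings need be tried.

Fix one. Scan the variables from $C$ to $E$ in topological order, choosing for each whether it lies on $\pi$, on $\pi'$, on both, or on neither. To ensure that the choices form routes, we need remember only the last variable placed on each. To detect an open split, we need three bits: whether the last common variable belongs to $J\cup\{C\}$, whether a variable has since been placed on just one route, and whether an open split has already been completed. Three more bits do the same for the traces, by ignoring members of $\mathbf S$. There are $O(n^2)$ states at each of at most $n$ stages. Finding a violation is thus a reachability problem in a graph of polynomial size. □

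For the remaining results, fix the values, defaults, and actual values of $\mathbf C$ and $E$. All systems have functions taking values of $E$.

A *relay* is a model in which the members of $\mathbf C$ are exogenous, and each intermediate variable is sharp or flat and consists of a non-empty tuple of *registers*. Each register copies a member of $\mathbf C$ or a register of a parent. Members of $\mathbf C$ also count as registers. A tuple can always be made sharp, by making only its actual value deviant, or flat, by making all its values default.

Suppose $E$'s equation is $E:=f(r_a:a\in A)$, where each $r_a$ is a register. Following the copying backwards from $r_a$ determines a route $p(a)$ to $E$. By (1), $F_E(x)=f(x(p(a)):a\in A)$, so every effective route is some $p(a)$. The relay *presents* a system with elements $A$ and function $f$ if its equation for $E$ can be so written that each $p(a)$ has the source of $a$, and $p(a)$ and $p(b)$ are tied iff $a\sim b$.

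Conversely, suppose we are given $f$, paths $p(a)$ from $\mathbf C$ to $E$ through intermediate variables in an acyclic graph, and a choice of sharp or flat for each variable in their interiors. These determine a *separated* relay, in which each intermediate variable has one register for each $a$ whose path passes through it, copied along that path.

**Lemma 6.** *Every system is presented by a separated relay in which each isolated element $a$ has a path $C\to W_a\to E$, where $C$ is its source and $W_a$ is sharp and lies on no other element's path.*

*Proof.* Give the isolated elements these paths. Each has the open split $(C,E)$ with every other path from its source.

For each source $C$ of non-isolated elements, list the untied pairs of non-isolated elements with that source, as $\{a_1,b_1\},\dots,\{a_m,b_m\}$. Take new flat variables $Y_0,\dots,Y_m$, and new sharp variables $D_i,T_i,R_i$ for $1\le i\le m$. The path of each non-isolated element with source $C$ begins $C\to Y_0$, visits the $Y_i$ in order, and ends $Y_m\to E$. Between $Y_{i-1}$ and $Y_i$, the path of $a_i$ passes through $D_i,T_i,R_i$, the path of $b_i$ passes through $D_i,R_i$, and every other path goes straight.

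Among these paths, the only open splits are the splits $(D_i,R_i)$ between $p(a_i)$ and $p(b_i)$. So exactly the listed pairs are untied. □

**Lemma 7.** *Any relay presenting a system is linked to any relay presenting that system or its core.*

*Proof.* First let $\mathcal K_1$ and $\mathcal K_2$ present the same system. We may assume that $\mathcal K_2$ is separated and shares no intermediate variables with $\mathcal K_1$, since otherwise we can link both to a third relay supplied by Lemma 6.

Form a relay $\mathcal K$ by putting them in series. Keep the intermediate variables of $\mathcal K_1$. For each source $C$ occurring in the system, add a sharp variable $Z_C$. It has one register for each element $a$ with source $C$, and this copies the register $r_a$ of $\mathcal K_1$. Then add the intermediate variables of $\mathcal K_2$ and its equation for $E$, except that the chain of registers for $a$ now starts from the $a$-register of $Z_C$ rather than from $C$.

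The route for $a$ in $\mathcal K$ is its route in $\mathcal K_1$ followed by its route in $\mathcal K_2$, with $Z_C$ standing in for the end of the first and the start of the second. Since $Z_C$ is a joint, two such routes with the same source have an open split iff they have one in $\mathcal K_1$ or in $\mathcal K_2$. So $\mathcal K$ presents the system too.

Removing the $Z_C$ and the intermediate variables of $\mathcal K_2$ gives $\mathcal K_1$. Removing the $Z_C$ and the intermediate variables of $\mathcal K_1$ gives $\mathcal K_2$. Both removals preserve the ties among the routes $p(a)$, which include all the effective routes. So both are dispensable.

By Lemma 1, it remains to show that when $\Sigma$ simplifies to $\Sigma'$ in one step, some relay presents both. If the step deletes an idle element, any relay presenting $\Sigma$ presents $\Sigma'$. If it merges $b$ into its twin $a$, any relay presenting $\Sigma'$ presents $\Sigma$, on putting $r_b=r_a$. Such relays exist by Lemma 6. □

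**Lemma 8.** *If no member of $\mathbf C$ descends in $\mathcal M$ from $E$ or from another member, then $\mathcal M$ is linked to a relay which presents its own system at $E$.*

*Proof.* Remove the intermediate variables lying on no route to $E$. This is dispensable by Lemma 4. By hypothesis it removes all proper ancestors of members of $\mathbf C$, so these become exogenous.

We use the following observation twice. Suppose $X$ and $Y$ are intermediate, $Y$ is $X$'s only child, $X$ is $Y$'s only parent, and both or neither are joints. Then every route to $E$ contains both, consecutively, or neither. Removing one of them changes no split, except to replace one by the other as an end. So either removal is dispensable, provided it does not alter which remaining intermediate variables are joints.

First we eliminate the mixed intermediate variables. Let $X$ be the last of them in a topological order. Insert a copy $Y:=X$, and let $X$'s former children read $Y$ instead. Make $Y$ sharp if $X$ is a joint, and flat otherwise. Removing $Y$ restores the model, and removing $X$ gives a model with one fewer mixed variable. No mixed intermediate variable is a proper descendant of $X$, so neither removal alters the joints. Both are dispensable. Repeat until none is left.

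Now let $X_1,\dots,X_n$ be the intermediate variables in topological order. Let $\hat X_i$ be a new variable of the same kind as $X_i$, with one register for each route to $X_i$. The register for $\rho X_i$ copies the register for $\rho$, where the register for a one-variable route is its source. Let $\mathcal M_i$ be the model in which $\hat X_1,\dots,\hat X_i$ replace $X_1,\dots,X_i$, and $F_{X_j}(\hat X_j)$ is substituted for $X_j$, for each $j\le i$, in the remaining equations.

Add $\hat X_i$ to $\mathcal M_{i-1}$, and change $X_i$'s equation to $X_i:=F_{X_i}(\hat X_i)$. By (1), removing $\hat X_i$ from this model gives $\mathcal M_{i-1}$. Removing $X_i$ gives $\mathcal M_i$. By the observation, both removals are dispensable.

So $\mathcal M$ is linked to $\mathcal M_n$. This is a relay in which $E$ applies $F_E$ to one register for each route, copied along that very route. It therefore presents its own system. □

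**Proposition 3.** *Among models which agree on the values, defaults, and actual values of $\mathbf C$ and $E$, and in which no member of $\mathbf C$ descends from $E$ or from another member:*

*(a) two models are linked iff their cores at $E$ are isomorphic;*

*(b) $\mathbf C$ reaches $E$ in a model iff that model is linked to one in which $\mathbf C$ produces $E$.*

*Proof.* Linked models have isomorphic cores, by Proposition 1. By Lemmas 8 and 7, together with Proposition 1, each model is linked to every relay presenting its core. Such relays exist by Lemma 6, and isomorphic systems are presented by the same relays. This proves (a).

In (b), the 'if' direction follows from Lemma 2 and Proposition 1. Conversely, let $B$ be a witness, and take the relay which Lemma 6 provides for the core. It is linked to the given model. Let $\mathcal N$ be the union of the paths $C\to W_a\to E$ for $a\in B$. It is non-empty, since the actual input returns $E$'s actual value. Give each source its contrast from the witness. Give each $W_a$ the contrast of its source, which is a default contrast because $W_a$ is sharp. When these $W_a$ have their contrasts and $E$'s other parents have their actual values, $E$'s equation receives exactly the witnessing input. So it returns a default contrast, and $\mathbf C$ produces $E$. □

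**Corollary.** *For single causes, productive causation is the least fully invariant relation containing production. Any fully invariant theory which contains production and denies that $C$ causes $E$ in Switch is adequate. So, for any set which is unsafe in a diagram, removing that set changes the theory's verdict in some model fitting the diagram.*

*Proof.* Productive causation contains production by Lemma 2, and is fully invariant by Proposition 1. If $C$ productively causes $E$, then $C$ is an ancestor of $E$, so Proposition 3(b) applies. Every fully invariant relation containing production must then hold between them.

Now take a theory as described, and a two-track model. If the tracks are not tied, the theory affirms causation, by Lemma 5 and the first claim. If they are tied, the proof of Lemma 5 shows that the core is empty, with constant value $1$. This is also the core of Switch. By Proposition 3(a) the two models are linked, so the theory denies causation. It is therefore adequate, and the last claim follows from Proposition 2. □
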